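# A ZERO–TWO LAW FOR ARBITRARY STATE MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Summary

A common way to find the least long run average cost of a decision process is to solve the $n$-stage problem for $n=1,2,\dots$ and watch the extra cost of one more stage. This extra cost need not settle down. If a machine must be overhauled every second day, it depends forever on the parity of $n$. With finitely many states and actions, such cycles are known to be the only obstacle. This paper determines the obstacle for an arbitrary state space.

We allow a Borel state space, compact action sets, transition probabilities setwise continuous in the action, and bounded costs lower semicontinuous in the action. The extra cost can converge uniformly only if its moving averages do. We prove that this necessary condition is sufficient, for all costs, if and only if each stationary deterministic policy has an $N$ for which its $N$-step and $(N+1)$-step transition operators are at distance less than two. We assume no recurrence, no continuity in the state, no solution of the optimality equation, and no uniformity over policies.

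When the relative $n$-stage costs form a relatively compact family in the supremum norm, we also show that a single optimal policy generates all their asymptotic frequencies. The analogous statements for two-person games are false.

## 1. Introduction

The state space $\mathcal X$ is a standard Borel space, and the action space $A$ is compact metric. The admissible pairs form a Borel set $\mathbb K\subset\mathcal X\times A$ with nonempty closed sections $A(x)$. The law of motion is a Borel kernel $P(\cdot\mid x,a)$ such that $P(B\mid x,\cdot)$ is continuous on $A(x)$ for each state $x$ and Borel set $B$. A *cost* is a bounded Borel function on $\mathbb K$ which is lower semicontinuous in $a$. For finite $A$ the continuity requirements are vacuous. The state and action at time $t$ are $X_t$ and $a_t$.

Let $B(\mathcal X)$ be the space of bounded Borel functions with the supremum norm. Write $\operatorname{sp}(u)=\sup u-\inf u$ and $Pu(x,a)=\int u(y)P(dy\mid x,a)$. The letter $R$ always denotes a stationary deterministic policy, that is, a Borel map with $R(x)\in A(x)$. Its transition operator on $B(\mathcal X)$ is $P_R$. Measures carry the total variation norm, so mutually singular probabilities are at distance 2.

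We use two standard facts [4], [7].

* Over any Borel subset of $\mathbb K$ with nonempty closed sections, the minimum of a cost with respect to $a$ is Borel and is attained by a Borel selector.
* For each cost and each discount factor in $(0,1)$, some $R$ minimizes the expected discounted cost from every state, among all policies.

Given a cost $C$, put $Tu(x)=\min_{a\in A(x)}\{C(x,a)+Pu(x,a)\}$. The least $n$-stage cost is $g_n=T^n0$. The relative cost is $f_n=g_n-g_n(x_0)$, where $x_0$ is a fixed state. The optimality equation, for a constant $g$ and a function $f$, is

$$g+f=Tf. \tag{1}$$

Ross [18] approached (1) through the $n$-stage problem. Theorem 2(ii) of his report asserts, for finite $A$, that $g_{n+1}-g_n\to g$ whenever $\{f_n\}$ is uniformly bounded and equicontinuous. A hypothesis is missing. If two states $0$ and $1$ alternate and $C(x)=x$, then $g_{n+1}(0)-g_n(0)$ alternates between 0 and 1. We shall find the exact hypothesis under which the assertion holds with uniform convergence.

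For finite models the behavior of $g_n$ was settled by Schweitzer and Federgruen [19]; see also [1]. In particular the differences converge if every optimal policy is aperiodic [17, Theorem 9.4.5]. The results for denumerable spaces [8] and for general spaces [2], [6, §5.6] rest on recurrence or stability hypotheses. In return they allow unbounded costs and give convergence of the relative costs. Without recurrence, the results we know concern an operator averaged with the identity, or an otherwise modified recursion [9], [12].

For a single Markov operator there is a theory which needs no recurrence. It consists of the zero–two law of Ornstein and Sucheston [16] and its spectral form, due to Katznelson and Tzafriri [10]. We extend this theory to the nonlinear operator $T$. The difficulty is that an optimal $n$-stage policy changes with time and with $n$, while the hypothesis concerns one stationary policy at a time.

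## 2. The Zero–Two Law

Fix an integer $d\ge1$. The main case is $d=1$.

**Condition $(A_d)$:** The policy $R$ satisfies $\|P_R^{N+d}-P_R^N\|<2$ for some $N\ge 0$.

This norm is nonincreasing in $N$. Both $N$ and the gap below 2 may depend on $R$.

Call a cost *regular*, with *gain* $g\in B(\mathcal X)$, if

$$\varepsilon_k:=\sup_{m\ge0}\Big\|\frac{g_{m+k}-g_m}{k}-g\Big\|\longrightarrow0\qquad(k\to\infty). \tag{2}$$

Since $T$ is monotone and commutes with the addition of constants,

$$\inf g_k\le g_{m+k}-g_m\le\sup g_k. \tag{3}$$

Thus $\sup g_n$ is subadditive and $\inf g_n$ is superadditive. If $\operatorname{sp}(g_n)=o(n)$, it follows that the cost is regular with a constant gain $g$, and that $\inf g_n\le ng\le\sup g_n$. This covers every cost for which $\{f_n\}$ is bounded, and in particular every cost for which (1) has a bounded solution.

A cost is also regular if $g_n-ng$ is uniformly bounded for some function $g$, constant or not. Finally, averaging shows that regularity is necessary for $\|g_{n+d}-g_n-dg\|\to0$.

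Two results on a linear contraction $S$ of the complex space $B(\mathcal X)$ will be used.

* (Katznelson and Tzafriri [10].) If the spectrum of $S$ meets the unit circle at most in the point 1, then $\|S^{n+1}-S^n\|\to0$.
* (Lotz [13].) If the means $n^{-1}\sum_{j<n}S^j$ converge strongly, they converge in operator norm. Lotz proves this on every Grothendieck space with the Dunford–Pettis property, and $B(\mathcal X)$ is such a space.

**Theorem 1:** The following properties of the law of motion are equivalent.

(a) Every $R$ satisfies $(A_d)$.

(b) $\|g_{n+d}-g_n-dg\|\to0$ for every regular cost.

(c) $\|g_{n+d}-g_n-dg\|\to0$ for every cost for which (1) has a bounded solution.

(d) For every $R$, each point of modulus one in the spectrum of $P_R$ is a $d$-th root of unity.

**Proof:** The main implication, (a)⇒(b), is the case $\Gamma=\mathbb K$ of Theorem 3 below. Clearly (b) implies (c). Applying [10] to $P_R^d$ shows that (d) implies (a).

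Assume (c). For a policy $R$ and a real $u\in B(\mathcal X)$, consider the cost

$$C(x,a)=Pu(x,a)-u(x)+2\|u\|\,\mathbf 1\{a\ne R(x)\}. \tag{4}$$

Induction gives $g_n=P_R^nu-u$, and $g=0$, $f=-u$ solve (1). Hence $P_R^n(P_R^d-I)\to0$ strongly.

Let $|\lambda|=1$ and $\lambda^d\ne1$. Put $S=\lambda^{-1}P_R$ and $S_n=n^{-1}\sum_{j<n}S^j$. Then

$$(\lambda^d-1)S_n=S_n(P_R^d-I)-\lambda^dS_n(S^d-I)\longrightarrow0$$

strongly. By [13], $\|S_n\|\to0$, so $I-S_n$ is invertible for large $n$. It is the product of $I-S$ and a polynomial in $S$. Hence $I-S$ is invertible, and (d) holds. QED.

For a given cost which has a bounded solution of (1), only nearly minimizing actions matter.

**Theorem 2:** Let $(g,f)$ be a bounded solution of (1). Suppose there is an $\varepsilon>0$ such that $(A_d)$ holds for every $R$ whose graph lies in

$$\Gamma_\varepsilon=\{(x,a)\in\mathbb K:\ C(x,a)+Pf(x,a)\le g+f(x)+\varepsilon\}.$$

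Then $\|g_{n+d}-g_n-dg\|\to0$.

**Proof:** Take $\Gamma=\Gamma_\varepsilon$ in Theorem 3. QED.

**Corollary 1:** Suppose every $R$ satisfies $(A_1)$ and $\operatorname{sp}(g_n)=o(n)$. Then $g_{n+1}-g_n$ converges uniformly to the least average cost $g$. If $R_n$ attains the minimum in $Tg_n$, the average cost of $R_n$ tends to $g$, uniformly in the initial state.

**Proof:** Convergence to the gain $g$ follows from Theorem 1. Since $g_n/n\to g$, no policy has average cost below $g$. As in Odoni [15], iterate the inequality

$$C(x,R_n(x))+P_{R_n}g_n(x)\le g_n(x)+\sup(g_{n+1}-g_n).$$

It shows that the average cost of $R_n$ is at most $\sup(g_{n+1}-g_n)$. QED.

Thus the assertion in [18] is true when every policy satisfies $(A_1)$, even without equicontinuity.

## 3. Reduction of the $n$-Stage Problem to a Stationary Policy

Throughout this section $C$ is regular with gain $g$, and is scaled so that $\|C\|\le1$. Then $\|g_{j+i}-g_j\|\le i$ and $\|g\|\le 1$. Put $D_n=g_{n+d}-g_n$.

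For a finite measure $\mu$ on $\mathbb K$, let $\bar\mu$ be its marginal on $\mathcal X$, and let $\mu P=\int P(\cdot\mid x,a)\,d\mu$. We use three terms.

* A sequence of probabilities $\mu_n$ on $\mathbb K$ is *efficient* if $\|\mu_nP-\bar\mu_n\|\to0$ and $\int(C-g)\,d\mu_n\to0$.
* A finite measure $\mu$, possibly zero, is *optimal invariant* if $\mu P=\bar\mu$ and $\int(C-g)\,d\mu=0$.
* A Borel set $\Gamma\subset\mathbb K$ with nonempty closed sections is *sufficient* if $\mu_n(\Gamma)\to1$ for every efficient sequence.

The set $\mathbb K$ is sufficient. So is the set $\Gamma_\varepsilon$ of Theorem 2, because the integral of the nonnegative function $C+Pf-f-g$ tends to zero along every efficient sequence. We say that $R$ is *in* $\Gamma$ if its graph is.

**Theorem 3:** If $C$ is regular, $\Gamma$ is sufficient, and every $R$ in $\Gamma$ satisfies $(A_d)$, then $\|D_n-dg\|\to0$.

The idea is as follows. An oscillation of $D_n$ is carried almost unchanged along optimal paths. An auxiliary discounted problem then yields stationary policies which carry it for as long as we please. We show that these policies can be made to act on almost disjoint sets, and we join them into one policy which violates $(A_d)$.

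We begin with two inequalities. The function

$$\ell_j=C+Pg_{j-1}-g_j\qquad(j\ge1)$$

is nonnegative on $\mathbb K$. Dividing by $j$ and letting $j\to\infty$ gives

$$g\le Pg. \tag{5}$$

Averaging over $1\le j\le k$ gives, with $h_k=(g_0+\dots+g_{k-1})/k$,

$$C-g+Ph_k-h_k+\varepsilon_k\ge0. \tag{6}$$

Let $\pi_n$ be a deterministic Markov policy with $\ell_{n-t}(X_t,a_t)=0$ for $t<n$. It is optimal for $n$ stages. Its choices from time $n$ on are arbitrary.

**Lemma 1:** (i) For each integer $i>-n$, the process

$$Z^i_t=g_{n-t+i}(X_t)-g_{n-t}(X_t),\qquad 0\le t\le\min(n,n+i),$$

is a submartingale under $\pi_n$, and $\sum_tE(Z^i_{t+1}-Z^i_t)^2\le4i^2$.

(ii) Start $\pi_n$ from any state $x_n$, and let $\mu_n$ be the average over $t<n$ of the laws of $(X_t,a_t)$. Then $(\mu_n)$ is efficient, and $\int g\,d\bar\mu_n-g(x_n)\to0$.

**Proof:** (i) The conditional mean of $Z^i_{t+1}-Z^i_t$ is $(\ell_{n-t+i}-\ell_{n-t})(X_t,a_t)\ge0$. So $U_t=Z^i_t+|i|$ is a submartingale with values in $[0,2|i|]$. Therefore $E(U_{t+1}-U_t)^2\le EU_{t+1}^2-EU_t^2$, and we sum over $t$.

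(ii) We have $\|\mu_nP-\bar\mu_n\|\le2/n$, so (6) gives $\liminf\int(C-g)\,d\mu_n\ge0$. Also $\int C\,d\mu_n=g_n(x_n)/n=g(x_n)+o(1)$, while $\int g\,d\bar\mu_n\ge g(x_n)$ by (5). Both claims follow. QED.

For an integer $L\ge1$ define

$$\varphi_j=g_{j+L}-g_j,\qquad w_m=\varphi_{m+d}-\varphi_m=D_{m+L}-D_m,$$

$$e_j(x,a)=\int\big(\varphi_{j-1}(y)-\varphi_j(x)\big)^2P(dy\mid x,a).$$

Then $|\varphi_j|\le L$, $|w_m|\le2d$ and $0\le e_j\le4L^2$, and $e_j$ is continuous in $a$.

Given also $N\ge0$ and $\eta>0$, put $H=N+d$. For $m\ge H$ let

$$q_m=\sum_{m-H<j\le m+d}e_j .$$

Call a path $(X_0,\dots,X_H)$ *$m$-steady* if

$$|\varphi_{j-1}(X_{s+1})-\varphi_j(X_s)|\le\frac{\eta}{4H}\qquad(0\le s<H,\ \ m-H<j\le m+d).$$

**Lemma 2:** (i) Under any policy and initial law,

$$\Pr\{\text{the path is not $m$-steady}\}\le(4H/\eta)^2\sum_{s<H}Eq_m(X_s,a_s).$$

(ii) If $|w_m(y)|\ge\eta$, there is a Borel set $G$ such that every $m$-steady path from $y$ satisfies

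$$X_N\in G,\qquad X_{N+d}\notin G,\qquad |w_{m-s}(X_s)|\ge\eta/2\quad(0\le s\le H).$$

(iii) Let $\theta\in\{0,d\}$. Under $\pi_n$, the quantity

$$\sum_{t=0}^{n-\theta-H}\ \sum_{s\ge0}2^{-s}\,Eq_{n-\theta-t}(X_{t+s},a_{t+s})$$

is bounded independently of $n$ and of the initial state.

**Proof:** Part (i) is Chebyshev's inequality.

(ii) On an $m$-steady path from $y$, adding increments gives, for $s\le H$,

$$|\varphi_{m-s}(X_s)-\varphi_m(y)|\le\eta/4,\qquad|\varphi_{m+d-s}(X_s)-\varphi_{m+d}(y)|\le\eta/4.$$

Subtraction gives the claim about $w$. Let $G=\{z:|\varphi_{m-N}(z)-\varphi_m(y)|\le\eta/4\}$. The first inequality with $s=N$ shows that $X_N\in G$. The second with $s=N+d$ shows that $X_{N+d}\notin G$.

(iii) Fix $s$ and an integer $k\in(-H,d]$, and put $i=s-\theta+k$. We must sum $Ee_j(X_\tau,a_\tau)$ over $t$, where $\tau=t+s$ and $j=n-\tau+i\ge1$. If $\tau<n$, then

$$\varphi_{j-1}(X_{\tau+1})-\varphi_j(X_\tau)=(Z^{i+L}_{\tau+1}-Z^{i+L}_\tau)-(Z^i_{\tau+1}-Z^i_\tau).$$

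By Lemma 1 these terms total at most $8(i+L)^2+8i^2$. At most $s$ values of $t$ have $\tau\ge n$, and they contribute at most $4L^2s$. Multiply by $2^{-s}$ and sum over $s$ and $k$. QED.

The next lemma uses the theorem of Komlós [11]: a bounded sequence in $L^1$ has a subsequence such that the Cesàro means of every further subsequence converge almost everywhere to one integrable function. Its application to randomized controls follows Balder [3].

**Lemma 3:** Let $\rho$ be a finite measure on $\mathcal X$. There are an optimal invariant $\mu$ and a Borel set $Y$ with $\rho|_Y\ll\bar\mu$ which have the following property. For every efficient sequence $(\mu_n)$ there are Borel sets $B_n$ such that

$$\rho(B_n)\to0,\qquad\bar\mu_n(Y\cup B_n)\to1 .$$

**Proof:** For an optimal invariant $\mu$, let $Y_\mu$ be the set where the $\rho$-absolutely continuous part of $\bar\mu$ has positive density. Optimal invariant measures are closed under countable positive combinations of finite mass. So some $\mu$ maximizes $\rho(Y_\mu)$. Put $Y=Y_\mu$. Then $\rho|_Y\ll\bar\mu$, and

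$$(\bar\mu'\wedge\rho)(Y^c)=0\quad\text{for every optimal invariant }\mu'. \tag{7}$$

By the Hahn decomposition there is $B_n\subset Y^c$ with

$$\rho(B_n)+\bar\mu_n(Y^c\setminus B_n)=(\bar\mu_n\wedge\rho)(Y^c).$$

We must show that the right side tends to zero. Suppose that it is at least $c>0$ along a subsequence.

Choose a finite measure $\xi$ dominating $\rho$ and all the $\bar\mu_n$, and write $\mu_n(dx,da)=\xi(dx)\kappa_n(da\mid x)$. Apply Komlós's theorem to $\int\psi(a)\kappa_n(da\mid x)$, for $\psi$ in a countable dense set of continuous functions on $A$ containing 1, and diagonalize. The Cesàro means $\kappa'_n(\cdot\mid x)$ of the resulting subsequence converge weakly, for $\xi$-almost every $x$, to a measure $\kappa(\cdot\mid x)$ on $A(x)$.

Put $\mu'_n=\xi\otimes\kappa'_n$ and $\mu'=\xi\otimes\kappa$. The sequence $(\mu'_n)$ is efficient, and $(\bar\mu'_n\wedge\rho)(Y^c)\ge c$ by concavity. By Fatou's lemma, every nonnegative cost $F$ satisfies

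$$\int F\,d\mu'\le\liminf\int F\,d\mu'_n. \tag{8}$$

Let $B$ be either a $\xi$-null set or a set on which the densities $\kappa_n'(A\mid\cdot)$ converge uniformly to $\kappa(A\mid\cdot)$. Taking $F=P(B\mid\cdot)$ in (8) gives

$$\mu'P(B)\le\liminf\bar\mu'_n(B)=\bar\mu'(B).$$

By Egorov's theorem, every Borel set is a countable disjoint union of such sets. Hence $\mu'P\le\bar\mu'$. The two measures have the same finite mass, so they are equal.

Next take for $F$ the left side of (6). This gives

$$0\le\int(C-g)\,d\mu'+\varepsilon_k\mu'(\mathbb K)\le\varepsilon_k .$$

Letting $k\to\infty$ shows that $\mu'$ is optimal invariant. But dominated convergence gives $(\bar\mu'\wedge\rho)(Y^c)\ge c$, which contradicts (7). QED.

The following observation will be used twice. If $\alpha\ll\alpha'$ are finite measures and $\alpha'(F_m)\to0$ in the Cesàro sense, then $\alpha(F_m)\to0$ in the Cesàro sense.

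**Lemma 4:** Assume the hypotheses of Theorem 3, and let $\mu$ be optimal invariant. For every $L$ and every $\eta>0$, we have $\bar\mu\{|w_m|\ge\eta\}\to0$ in the Cesàro sense.

**Proof:** We may assume that $\mu$ is a probability. By invariance,

$$\sum_{j=1}^n\int\ell_j\,d\mu=\int(ng-g_n)\,d\bar\mu=o(n).$$

Since $\varphi_j-P\varphi_{j-1}=\ell_j-\ell_{j+L}$, invariance also gives

$$\int e_j\,d\mu=\int(\varphi_{j-1}^2-\varphi_j^2)\,d\bar\mu+2\int\varphi_j(\ell_j-\ell_{j+L})\,d\mu .$$

As $\ell_j\ge0$ and $|\varphi_j|\le L$, it follows that

$$\sum_{j=1}^n\int e_j\,d\mu=o(n). \tag{9}$$

Write $\mu(dx,da)=\bar\mu(dx)\sigma(da\mid x)$. Since $\Gamma$ is sufficient, $\mu(\Gamma)=1$. We may therefore take $\sigma(\cdot\mid x)$ to be concentrated on the section of $\Gamma$ for every $x$.

Choose a Borel selector $R(x)$ from the support of $\sigma(\cdot\mid x)$. Then $R$ is in $\Gamma$. Setwise continuity gives, for every $x$,

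$$P(\cdot\mid x,R(x))\ll\int P(\cdot\mid x,a)\,\sigma(da\mid x).$$

Hence, with initial law $\bar\mu$, the law of any finite path of states under $R$ is absolutely continuous with respect to its law under $\sigma$.

By $(A_d)$, choose $N$ and $\delta>0$ with $\|P_R^{N+d}-P_R^N\|\le2-4\delta$, and define steadiness using this $N$. By (9) and Lemma 2(i), the probability of a path which is not $m$-steady has Cesàro limit zero under $\sigma$ started from $\bar\mu$. By absolute continuity the same holds under $R$.

From any state, an event $\{X_N\in G,\ X_{N+d}\notin G\}$ has probability at most $1-\delta$ under $R$. So Lemma 2(ii) gives

$$\delta\,\bar\mu\{|w_m|\ge\eta\}\le\Pr{}^R_{\bar\mu}\{\text{the path is not $m$-steady}\},$$

and the lemma follows. QED.

**Lemma 5:** Suppose that for every finite measure $\rho$, every $N$ and every $\gamma>0$, there are a policy $R$, a state $y$ and Borel sets $B,G$ such that $\rho(B)<\gamma$, $(x,R(x))\in\Gamma$ for $x\in B$, and

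$$\Pr{}^R_y\{X_s\in B\text{ for all }s<N+d,\ \ X_N\in G,\ \ X_{N+d}\notin G\}>1-\gamma .$$

Then some policy in $\Gamma$ violates $(A_d)$.

**Proof:** Choose $R_k,y_k,B_k,G_k$ successively for $k=1,2,\dots$. At step $k$ take $N=k$ and $\gamma=2^{-k}$. Take for $\rho$ the sum, over $i<k$ and $s<i+d$, of the laws of $X_s$ under $R_i$ from $y_i$.

The sets $B'_k=B_k\setminus\bigcup_{j>k}B_j$ are disjoint. Let $R=R_k$ on $B'_k$, and elsewhere let $R$ agree with a fixed policy in $\Gamma$. Then $R$ is in $\Gamma$.

Under $R_k$ from $y_k$, the probability of visiting $\bigcup_{j>k}B_j$ before time $k+d$ is at most $\sum_{j>k}2^{-j}=2^{-k}$. So the event

$$\{X_s\in B'_k\text{ for all }s<k+d,\ \ X_k\in G_k,\ \ X_{k+d}\notin G_k\}$$

has probability at least $1-2^{1-k}$. It has the same probability under $R$, because the two policies agree on $B'_k$. Thus $\|P_R^{k+d}-P_R^k\|\ge2-2^{3-k}$. These norms are nonincreasing, so they all equal 2. QED.

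**Proof of Theorem 3:** Suppose the conclusion fails. Then there are $\eta>0$, an infinite set of integers $n$, and states $x_n$, such that one of the following holds throughout the set:

$$D_n(x_n)-dg(x_n)\ge4\eta,\qquad\text{or}\qquad D_{n-d}(x_n)-dg(x_n)\le-4\eta .$$

Put $\theta=0$ in the first case and $\theta=d$ in the second, and let $m(t)=n-\theta-t$. Run $\pi_n$ from $x_n$, and let $\mu_n$ be as in Lemma 1(ii).

*Step 1: the oscillation persists along the path.* By Lemma 1(i), $Z^d_t=D_{n-t}(X_t)$ and $Z^{-d}_t=-D_{n-d-t}(X_t)$ are submartingales. So $ED_{m(t)}(X_t)-dg(x_n)$ is at least $4\eta$ for all $t\le n-\theta$, or at most $-4\eta$ for all such $t$. Lemma 1(ii) then gives

$$\frac1n\sum_{t\le n-\theta}E\,|D_{m(t)}-dg|(X_t)\ge4\eta-o(1).$$

Choose $J$ with $d\,\varepsilon_{Jd}\le\eta$. By (2), the mean of $D_m,D_{m+d},\dots,D_{m+(J-1)d}$ is within $\eta$ of $dg$ for every $m$. Hence there is a fixed $L\in\{d,2d,\dots,(J-1)d\}$ such that, for infinitely many of our $n$,

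$$\frac1n\sum_{t\le n-\theta}E|w_{m(t)}(X_t)|\ge2\eta .$$

Keep only these $n$. Since $|w_m|\le2d$,

$$\liminf_n\frac1n\sum_{t\le n-\theta}\Pr\{|w_{m(t)}(X_t)|\ge\eta\}\ge\frac{\eta}{2d}. \tag{10}$$

*Step 2: an auxiliary discounted problem.* We shall verify the hypothesis of Lemma 5. Let $\rho,N,\gamma$ be given, and put $H=N+d$. Restrict $t$ to $0\le t\le n-\theta-H$, which does not affect (10).

Take $\mu$, $Y$ and $B_n$ from Lemma 3. Let $r_n(x,a)$ equal 1 if $x\notin Y\cup B_n$ or $(x,a)\notin\Gamma$, and 0 otherwise. It is a cost, and $\int r_n\,d\mu_n\to0$.

Let $V_{n,m}$ be the least expected discounted cost for the cost $q_m+r_n$ and the discount factor $1/2$. The continuation of $\pi_n$ from time $t$ is one of the competing policies. So Lemma 2(iii) gives

$$\frac1n\sum_tEV_{n,m(t)}(X_t)\le O(1/n)+2\int r_n\,d\mu_n\longrightarrow0. \tag{11}$$

Define

$$F_m=\{x\in Y:\ |w_{m-s}(x)|\ge\eta/2\text{ for some }0\le s<H\}.$$

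By Lemma 4 and $\rho|_Y\ll\bar\mu$, we have $\rho(F_m)\to0$ in the Cesàro sense. Combine this with (10), (11) and Markov's inequality. For any $\gamma'>0$ and all large $n$, we obtain an index $m=m(t)\ge H$ and a state $y$ with

$$|w_m(y)|\ge\eta,\qquad V_{n,m}(y)<\gamma',\qquad\rho(F_m\cup B_n)<\gamma .$$

*Step 3: the stationary policy.* Let $R$ be discount optimal for $q_m+r_n$. Under $R$ from $y$,

$$\sum_{s<H}E(q_m+r_n)(X_s,a_s)\le2^H\gamma' .$$

Take $\gamma'$ so small that $2^H\gamma'\,(1+(4H/\eta)^2)<\gamma$. By Lemma 2(i), with probability greater than $1-\gamma$ the path is $m$-steady and $r_n(X_s,a_s)=0$ for all $s<H$.

On this event, Lemma 2(ii) gives $X_N\in G$ and $X_{N+d}\notin G$. For $s<H$ it also gives $|w_{m-s}(X_s)|\ge\eta/2$. Since $r_n$ vanishes, $X_s\in Y\cup B_n$ and $(X_s,R(X_s))\in\Gamma$. Therefore $X_s$ lies in

$$B=\{x\in F_m\cup B_n:\ (x,R(x))\in\Gamma\},$$

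and $\rho(B)<\gamma$. Lemma 5 now produces a policy in $\Gamma$ which violates $(A_d)$, contrary to hypothesis. QED.

## 4. Relatively Compact Families

Suppose now that $\{f_n\}$ is relatively compact in $B(\mathcal X)$. On a compact metric state space this follows from the boundedness and equicontinuity assumed in [18]. The gain $g$ is then constant, and $g_n-ng$ is uniformly bounded.

Let $\mathcal E$ be the closed complex linear span of 1 and the $f_n$. Let $\Lambda(R)$ be the set of $\lambda$ of modulus one such that, for some $z\in\mathcal E$, the sequence $\lambda^{-t}P_R^tz$ converges pointwise to a nonzero function. Every such $\lambda$ is an eigenvalue of $P_R$.

The *frequencies* of an almost periodic sequence $(v_n)$ in $B(\mathcal X)$ are the $\lambda$ of modulus one for which $\lim n^{-1}\sum_{j<n}\lambda^{-j}v_j\ne0$. Almost periodicity of compact nonexpansive orbits is classical; compare [5]. The point of the next theorem is the identification of the frequencies.

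**Theorem 4:** If $\{f_n\}$ is relatively compact in $B(\mathcal X)$, there is an almost periodic sequence $(v_n)$ with $\|g_n-ng-v_n\|\to0$. There are also a bounded solution $f$ of (1), and a policy $R$ attaining the minimum in (1), such that every frequency of $(v_n)$ lies in the multiplicative group generated by $\Lambda(R)$.

**Proof:** Subtracting $g$ from $C$, we may assume $g=0$. Let $\Omega$ be the compact set of limit points of $(g_n)$. Then $T\Omega=\Omega$. A nonexpansive map of a compact metric space onto itself is an isometry, so $T$ is an invertible isometry of $\Omega$.

Choose $p_k\in\Omega$ with $\|g_k-p_k\|\to0$, and let $v$ be a limit point of $T^{-k}p_k$. Put $v_n=T^nv$ for $n\in\mathbb Z$. For $n\ge k$ we have $\|g_n-v_n\|\le\|g_k-p_k\|+\|T^{-k}p_k-v\|$. Hence $\|g_n-v_n\|\to0$.

Let $\mathbb G$ be the closure of the powers of $T$ among the isometries of $\Omega$. It is a compact abelian group, so $(v_n)$ is almost periodic. Each element of $\mathbb G$ is a limit of positive powers of $T$, and so preserves order. For a character $\chi$ of $\mathbb G$ put

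$$z_\chi=\int_{\mathbb G}\overline{\chi(U)}\;Uv\;dU\in\mathcal E .$$

The frequencies of $(v_n)$ are the numbers $\chi(T)$ with $z_\chi\ne0$.

The function $C+P(Uv)-TUv$ is nonnegative on $\mathbb K$. Its Haar mean is $\bar\ell=C+Pz_1-z_1$, which therefore dominates its other Fourier coefficients:

$$|Pz_\chi-\chi(T)z_\chi|\le\bar\ell\qquad(\chi\ne1). \tag{12}$$

Since $\bar\ell\ge0$, the sequence $T^kz_1$ increases. It is bounded because $(g_k)$ is. Its limit $f$ satisfies $Tf=f$, since minima over a compact set commute with increasing limits of lower semicontinuous functions.

Let $R$ attain the minimum in $Tf$, and put $W=f-z_1\ge0$. The function $T^kz_1-z_1$ is the least $k$-stage cost for the cost $\bar\ell$. So $W$ is at most the total expected $\bar\ell$-cost of any policy. Also $W=\bar\ell_R+P_RW$, where $\bar\ell_R(x)=\bar\ell(x,R(x))$. Hence $\sum_tP_R^t\bar\ell_R\le W$.

Let $\chi\neq1$ and $\lambda=\chi(T)$. By (12), the sequence $\lambda^{-t}P_R^tz_\chi$ converges pointwise to a function within $W$ of $z_\chi$. If $\lambda\notin\Lambda(R)$, the limit is zero. Thus

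$$|z_\chi|\le W\quad\text{whenever }\chi(T)\notin\Lambda(R). \tag{13}$$

Let $\mathbb H$ be the common kernel of the characters with $\chi(T)\in\Lambda(R)$, and fix $S\in\mathbb H$. The continuous function $U\mapsto USv-Uv$ has Fourier coefficients $(\chi(S)-1)z_\chi$. By (13), each is at most $2W$ in modulus. The function is a uniform limit of finite linear combinations of its Fourier terms. So for each $\varepsilon>0$ there is $M<\infty$ with

$$|USv-Uv|\le\varepsilon+MW\qquad\text{for all }U\in\mathbb G. \tag{14}$$

Start from a state $x$, and at time $t$ choose an action attaining the minimum in $v_{-t}=Tv_{-t-1}$. Since $S$ commutes with $T$,

$$v(x)=E\Big[\sum_{s<t}C(X_s,a_s)+v_{-t}(X_t)\Big],\qquad Sv(x)\le E\Big[\sum_{s<t}C(X_s,a_s)+Sv_{-t}(X_t)\Big].$$

The equality shows that the expected partial sums of $C$ are bounded. Hence $E\sum_s\bar\ell(X_s,a_s)<\infty$, and so $EW(X_t)\to0$. Subtracting and using (14) with $U=T^{-t}$ gives

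$$Sv(x)-v(x)\le\varepsilon+M\,EW(X_t).$$

Let $t\to\infty$ and then $\varepsilon\to0$. We obtain $Sv\le v$. In the same way $S^{-1}v\le v$, and since $S$ preserves order, $Sv=v$.

Thus every $\chi$ with $z_\chi\ne0$ is trivial on $\mathbb H$. By Pontryagin duality, it lies in the group generated by the characters with $\chi(T)\in\Lambda(R)$. QED.

**Corollary 2:** Let $\mathcal X$ be compact metric, and let $\{f_n\}$ be uniformly bounded and equicontinuous. Suppose that $P_R^{t+1}z-P_R^tz\to0$ pointwise for every continuous $z$ and every average cost optimal $R$. Then $g_n-ng$ converges uniformly to a continuous solution of (1).

**Proof:** The policy of Theorem 4 is optimal by [18, Theorem 1], whose proof does not use the finiteness of $A$. The space $\mathcal E$ consists of continuous functions, so the hypothesis forces $\Lambda(R)=\{1\}$. Hence $v_n$ does not depend on $n$. QED.

## 5. Examples

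**Example 1 (no recurrence):** On $\mathbb R^k$ let $X_{t+1}=X_t+b(X_t,a_t)+\zeta_t$. Here the $\zeta_t$ are independent standard normal vectors, and $b$ is bounded, Borel, and continuous in $a$. From any $x$, the densities of $X_1$ and $X_2$ have a common positive lower bound on the unit ball about $x$. The bound depends only on $k$ and $\sup|b|$. So every $R$ satisfies $(A_1)$, although every policy may be transient.

For instance, let $b(x,a)=a$, with $a$ ranging over a fixed compact set, and let $C(x,a)=|a|^2+V(x)$ with $V$ almost periodic. Translation by an $\varepsilon$-almost period changes $g_n$ by at most $n\varepsilon$. Using the same actions and coupling the noises by reflection gives $g_n(x)-g_n(y)=O(\sqrt n)$ for bounded $|x-y|$. Hence $\operatorname{sp}(g_n)=o(n)$, and Corollary 1 applies.

**Example 2 (no uniformity over policies, and no rate):** Let $\mathcal X=(\mathbb R/\mathbb Z)^2$ and $A=\{0,1\}$, and let $\alpha$ be irrational. From $(v,u)$, action $a$ leads to $(u+a\alpha,u')$, where $u'$ is uniform.

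Fix $R$. If the first coordinate is $v$ and the second is uniform, the next first coordinate has a density $p_v\le2$. The set $I_v=\{p_v>0\}$ contains $u$ or $u+\alpha$ for every $u$. If $I_v\cap I_{v'}$ were null, then $I_v+\alpha$ would be almost the complement of $I_v$. This contradicts the ergodicity of rotation by $2\alpha$. So $\int\min(p_v,p_{v'})>0$ for all $v,v'$.

Choose $c>0$ so that this overlap is at least $c$ outside a set of pairs of measure at most $1/8$. Run two independent copies of the process from any two states. Their first coordinates at time 2 have joint density at most 4. The copies can therefore be coupled at time 3 with probability at least $c/2$. Hence $\|P_R^4-P_R^3\|\le2-c$, and Theorem 1 applies with $d=1$.

Now choose an integer $k$ with $k\alpha$ within $\varepsilon$ of $1/2$ modulo 1. Put $s(v)=1$ if $kv \bmod 1\in[0,1/2)$, and $s(v)=-1$ otherwise. Then $s(u)\ne s(u+\alpha)$ outside a set of measure at most $2\varepsilon$. Let $R$ reverse the sign of $s$ at the first coordinate whenever it can. Then

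$$\|P_R^{n+1}s-P_R^ns\|\ge2-8\varepsilon(n+1).$$

So $\sup_R\|P_R^{n+1}-P_R^n\|=2$ for every $n$. By (4), the convergence in Theorem 1 is not uniform even over costs with $\|C\|\le4$ and $\sup_n\|g_n\|\le2$.

**Example 3 (compactness of the action sets cannot be dropped):** Let $\mathcal X=\{0,1\}$ and $A=(0,1]$, with infima in place of minima. Action $a$ keeps the state with probability $a$ and changes it otherwise. Every $R$ satisfies $(A_1)$. But for $C(x,a)=x+a$, induction gives $g_{n+1}(x)=x+g_n(1-x)$. This is the oscillating sequence of Section 1.

**Example 4 (a second player cannot be allowed):** The states are the vectors $v\in\{0,1\}^{11}$, and $\tau$ is the cyclic shift of coordinates. With probability $1/2$ the next state is $\tau v$. Otherwise each coordinate is assigned independently and uniformly to one of three blocks. Three candidates are formed by flipping $\tau v$ on one block each. The minimizer discards a candidate, and the maximizer chooses the next state from the other two. An action is a rule prescribing these choices for every partition.

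With no running cost, the value operator is

$$Tu(v)=\tfrac12u(\tau v)+\tfrac12E[\text{median of $u$ over the three candidates}].$$

If $u$ is a coordinate function, two candidates have the value $u(\tau v)$, so $Tu=u\circ\tau$. Thus $T^nu$ has period 11. With the running cost $Pu-u$, the $n$-stage values $T^nu-u$ are bounded, and their differences do not converge.

Yet every pair of stationary deterministic strategies gives an aperiodic chain. Indeed, a recurrent class is invariant under $\tau$, and its period is 1 or 11. If the period were 11, a cyclic subclass would occupy a fraction $p\le1/11$ of the cube. For each point of this subclass and each partition, one of the three flips of that point would remain in the subclass.

Each flip changes the coordinates independently with probability $1/3$. So a uniform point and its flip would both lie in the subclass with probability at least $p/3$. By hypercontractivity this probability is at most $p^{3/2}$ [14, Chapter 9]. Hence $p\ge1/9$, a contradiction.

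## 6. Concluding Remarks

A bounded terminal cost $u$ is covered by replacing $C$ with $C+Pu-u$. With a single action, the equivalence of (a) and (d) in Theorem 1, together with [10], gives back the linear zero–two law. Example 4 shows that monotonicity and nonexpansiveness of $T$ are not enough for our results. The proof of Lemma 1 uses the fact that there is only one decision maker.

All costs here are bounded, and Theorem 1 concerns uniform convergence. We have not characterized the laws of motion for which $g_{n+1}-g_n$ converges only pointwise.
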